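\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}

\title{A Sharp Noise Threshold for Imaging Conductivity\\ by Least Gradient Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In current density impedance imaging, the voltage minimizes a weighted least gradient
functional, and the conductivity is the weight divided by the length of the voltage gradient.
Neural network solvers for this problem tolerate large pointwise noise in the weight. We ask
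whether the functional itself does. For independent multiplicative noise of level $\delta$ on
a grid of size $h$, we find a sharp threshold $\delta\sim h^{3/2}$ in the plane. Below it, the
recovered conductivity converges to the true one. Above it, the recovered conductivity tends to
infinity in measure, although the voltage error is only $O(\delta^{2/3})$. At a fixed small
noise level the blow-up occurs in both two and three dimensions, for arbitrary boundary data.
It is inherited by every sufficiently accurate approximate minimizer, including neural networks.
\end{abstract}

\section{Introduction}
Interior data make it possible to image the electrical conductivity of tissue at high
resolution. In current density impedance imaging (CDII), a voltage $g$ is applied to the boundary
of a body $\Omega\subset\mathbb{R}^d$, $d=2,3$, with conductivity $\sigma^\dag$. The interior voltage solves
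\begin{equation}\label{eq:pde}
 \nabla\cdot(\sigma^\dag\nabla u^\dag)=0\quad\text{in }\Omega,\qquad u^\dag=g\quad\text{on }\partial\Omega,
\end{equation}
and one measures $a=\sigma^\dag|\nabla u^\dag|$. Nachman, Tamasan and Timonov \cite{NTT} showed
that $u^\dag$ minimizes $\int_\Omega a|\nabla u|$ among functions with trace $g$. The
conductivity is then $a/|\nabla u^\dag|$.

Jin, Li and Lu \cite{JLL} minimize a relaxation of this functional over neural networks, and bound
the generalization error, i.e., the excess of the loss over its minimum. In their
experiments, data $a(1+\delta\xi)$ with pointwise Gaussian noise $\xi$ enter the loss directly, and only the
numerator in the formula for the conductivity is denoised. The results barely change as $\delta$
rises to $10\%$. The authors suggest implicit bias as the cause, report that very expressive networks
eventually overfit, and leave the mechanism open. This raises a natural question:
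\emph{what would the method return on such data if it really minimized the loss?}

The stability theory of CDII does not answer this. Montalto and Stefanov \cite{MS} proved
conditional H\"older stability for nearby smooth conductivities. Lopez and Moradifam \cite{LM}
bounded the $L^1$ errors of the voltage and the conductivity by $C\|a-\tilde a\|_{L^\infty}^{1/2}$ and
$C\|a-\tilde a\|_{L^\infty}^{1/4}$; see \cite{MO} for an extension. They assume that $\tilde a$ is itself
generated by a conductivity with \textit{a priori} bounds, and this is precisely what is in doubt for noisy
data. The analysis of a different network loss in \cite{DJLY} allows random noise, but concerns the excess risk.

In this work we answer the question for independent noise on a grid of size $h$, with $\delta$ below
a small constant. In the plane, as $h\to0$, the conductivity computed from a minimizer converges in measure
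\[
 \text{to }\sigma^\dag\ \text{ if }\ \delta h^{-3/2}\to0,\qquad\qquad
 \text{to }+\infty\ \text{ if }\ \delta h^{-3/2}\to\infty
\]
(Theorem \ref{thm:main}). In the second regime the $L^1$ error of the voltage is still
$O(\delta^{2/3})$. The minimizer thus resembles a fine staircase that follows $u^\dag$ but is nearly flat on most of
$\Omega$. For fixed $\delta$ we prove the blow-up for $d=2$ and $d=3$, on any Lipschitz domain and
for any bounded $g$ (Theorem \ref{thm:fixed}). It passes to every minimizing sequence.
Hence, above the threshold, driving the generalization error to zero destroys the conductivity, whatever the architecture.

Related effects are known in random media. In the plane the threshold says that $h\delta^{-2/3}$
is of order one. This length appears in physics as the Larkin length \cite{Larkin}, and as the
distance at which rays form caustics \cite{KW}. Gaps in minimal foliations of periodic media
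go back to Bangert \cite{Bangert}. Hyperbolicity of minimizers is known for randomly forced Burgers and Hamilton--Jacobi
equations on tori \cite{EKMS,KZ}, and was recently treated on the line \cite{Hyp}. LaGatta and Wehr \cite{LW} showed
that a geodesic with prescribed initial data in a planar random metric is almost surely not minimizing.
See also \cite{DEP} on coalescence of lattice geodesics, and \cite{DEHP} on a
harmonic model of minimal surfaces in a random environment. Here the medium is
not stationary, the level sets need not be graphs, and $\delta$ varies with $h$.

The proof rests on the observation that $1/|\nabla u|$ extends to a Jacobi field on almost every level set of a
minimizer $u$. If this field is not small, then the level set is easy to deform, and the minimum value
is strongly concave in the noise. In mean, this concavity is bounded by the amount that the noise
contributes to the loss. The standard tools are the ground state substitution \cite{FCS},
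Stein's integration by parts \cite{Stein}, and greedy lattice animal bounds \cite{CGGK}.

The paper is organized as follows. Section \ref{sec:set} describes the noise and the
reconstruction. Section \ref{sec:inst} develops the instability mechanism and treats fixed noise levels.
Section \ref{sec:2d} proves the planar threshold, and Section \ref{sec:concl} lists what remains open.

\section{Reconstruction from noisy data}\label{sec:set}
Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz domain, let $g\in L^\infty(\partial\Omega)$, and
let $a\in C^\infty(\overline\Omega)$ be positive. Fix an open set $\Omega'\Subset\Omega$. The constants $c,C>0$
may depend on these data, and on the kernel and the fixed law below. They do not depend on $h$ or $\delta$, and $h$
is always taken sufficiently small.

\subsection{Noise model}
Let $\varphi\in C_c^\infty(\mathbb{R}^d)$ be radial and vanish for $|x|\ge2$, with negative radial derivative for
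$0<|x|<2$ and with $\sum_{k\in\mathbb{Z}^d}\varphi(\cdot-k)\le1$. The \emph{nodes} are the points $z\in h\mathbb{Z}^d$ within
distance $2h$ of $\Omega$. The noisy data are
\[
 a^\delta=a(1+\delta\xi),\qquad \xi=\sum_z\xi_z\varphi_z,\qquad\varphi_z(x)=\varphi\big((x-z)/h\big).
\]
Let $\kappa\in(0,\frac12]$ be the constant in Lemma \ref{lem:pixel}. It depends only on $\Omega$, $a$ and $\varphi$.

\begin{assumption}\label{ass:noise}
The noise level satisfies $0<\delta\le\kappa$. The $\xi_z$ are i.i.d., and their law is either
{\rm(a)} a fixed centered law on $[-1,1]$ with a density, or {\rm(b)} the standard Gaussian law conditioned
on $\delta|\xi_z|\le\kappa$.
\end{assumption}

This assumption is in force throughout. The conditioning keeps the weight positive, so that the loss is bounded
below. If $\delta^2\log(1/h)\to0$, the conditioning event has probability tending to one. In both cases
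$|\delta\xi|\le\kappa$ and $\E e^{s\xi_z}\le e^{s^2/2}$.

Let $\varrho$ be the density of $\xi_z$, and let $\tau(y)=\varrho(y)^{-1}\int_y^\infty x\varrho(x)\,\d x$ be its Stein
kernel. In case (a), $\tau(\xi_z)>0$ almost surely. In case (b), $\tau(y)=1-e^{-(\kappa^2/\delta^2-y^2)/2}$, and so
\begin{equation}\label{eq:gauss}
 \Prob(\tau(\xi_z)<\theta)\le C\theta e^{-\kappa^2/(2\delta^2)},\qquad 0<\theta\le\tfrac12 .
\end{equation}
Thus in both cases
\begin{equation}\label{eq:tau}
 \Prob(\tau(\xi_z)<\theta)\to0\quad\text{as }\theta\to0,\text{ uniformly in }\delta .
\end{equation}
Given $\theta\in(0,1]$, call a node \emph{bad} if $\tau(\xi_z)<\theta$ and \emph{good} otherwise. Let $\mathcal{B}$ be
the union of the open balls $B_{2h}(z)$ over all bad nodes.

\subsection{Variational formulation}
With these data, the population loss of \cite{JLL} is
\[
 \mathcal{L}_\gamma(u)=\int_\Omega a^\delta|Du|+\gamma\int_{\partial\Omega}a^\delta|Tu-g|\,\d s,\qquad u\in BV(\Omega),\quad\gamma\ge1,
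\]
where $T$ is the trace. Put $\mathcal{L}=\mathcal{L}_1$. This functional is the relaxation of $\int_\Omega a^\delta|\nabla u|$ from
$\{u\in W^{1,1}(\Omega):Tu=g\}$ \cite{Moll}. So it attains its minimum $m$, and $\inf\mathcal{L}_\gamma=m$
for every $\gamma\ge1$. Since $\mathcal{L}\le\mathcal{L}_\gamma$, minimizers and minimizing sequences of $\mathcal{L}_\gamma$
are also those of $\mathcal{L}$. All minimizers satisfy $|Du|(\Omega)\le C$.

Write $Du=\nabla u\,\d x+D^su$. The recovered conductivity is
\[
 \sigma_u=a/|\nabla u|\in(0,\infty].
\]
We use the exact $a$ in the numerator, which amounts to perfect denoising there. Using $a^\delta$ instead changes
none of the limits below. We study the two quantities
\begin{align*}
 \mathcal{I}(\lambda)&=\sup_{u}\int_{\Omega'\cap\{|\nabla u|\le\lambda\}}|\nabla u|\,\d x,\\
 \mathcal{V}(M)&=\lim_{\epsilon\downarrow0}\ \sup\big\{|\{\sigma_{\tilde u}\le M\}|:\ \tilde u\in BV(\Omega),\ \mathcal{L}(\tilde u)\le m+\epsilon\big\}.
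\end{align*}
Here and below, $\sup_u$ runs over all minimizers of $\mathcal{L}$. Expectations and integrals are understood as upper
ones wherever measurability is not evident; the proofs give measurable majorants. If $\mathcal{V}(M)$ is small,
then every sufficiently accurate approximate minimizer gives a conductivity above $M$ on most of $\Omega$.

\begin{lemma}\label{lem:near}
For all $M,\lambda>0$ we have $\mathcal{V}(M)\le CM\mathcal{I}(\lambda)+C/\lambda+|\Omega\setminus\Omega'|$.
\end{lemma}
\begin{proof}
Choose $u_k$ with $\mathcal{L}(u_k)\to m$ and $|\{\sigma_{u_k}\le M\}|\to\mathcal{V}(M)$. Along a subsequence, $u_k$ converges
in $L^1$ to a minimizer $u$. Choose a compact $K\subset\Omega'\cap\{|\nabla u|\le\lambda\}$ with $|D^su|(K)=0$ and
$|\Omega'\setminus K|\le C/\lambda$. Extend all functions outside $\Omega$ by one $W^{1,1}$ function with trace $g$.
Up to a constant, $\mathcal{L}(\cdot)-\int_Ka^\delta|D\cdot|$ is then a weighted variation on the open set
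$\mathbb{R}^d\setminus K$, and so it is lower semicontinuous. Hence
$\limsup_k\int_Ka^\delta|Du_k|\le\int_Ka^\delta|Du|\le C\mathcal{I}(\lambda)$. Since $|\nabla u_k|\ge c/M$ on
$\{\sigma_{u_k}\le M\}$, the claim follows.
\end{proof}

\subsection{Level sets}
We recall some standard facts. Let $I=(\operatorname{ess\,inf}g,\operatorname{ess\,sup}g)$, and for $E\subset\Omega$ put
\[
 \mathcal{P}_t(E)=\int_\Omega a^\delta|D1_E|+\int_{\partial\Omega}a^\delta|T1_E-1_{\{g>t\}}|\,\d s,\qquad m_t=\min\mathcal{P}_t\le C.
\]
With $E_t=\{u>t\}$, the coarea formula gives $\mathcal{L}(u)=\int\mathcal{P}_t(E_t)\,\d t$. By submodularity, the smallest
minimizers of the $\mathcal{P}_t$ are nested, so they are the level sets of a function. Therefore $m=\int_Im_t\,\d t$, and
for any minimizer $u$ the set $E_t$ minimizes $\mathcal{P}_t$ for a.e.\ $t$.

We use the regularity theory of area minimizing boundaries \cite{Simon} in the following form, valid for $d\le7$.
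A local minimizer $E$ of a perimeter with a smooth positive weight has a smooth embedded boundary
$\Sigma=\partial E\cap\Omega$. If the weights converge in $C^\infty_{\rm loc}$ to a positive limit, then a sequence of local
minimizers has a subsequence converging to a local minimizer, and the boundaries converge locally smoothly with multiplicity one.
For a constant weight on $\mathbb{R}^d$, a local minimizer with nonempty boundary is a half-space.

Let $\Hs$ denote surface measure. Comparison with $E\setminus B_L(x)$ gives
\begin{equation}\label{eq:area}
 \Hs(\Sigma\cap B_L(x))\le CL^{d-1}\qquad\text{if }B_L(x)\Subset\Omega .
\end{equation}
Let $\nu$ be the inner normal of $E$, and $\mathrm{II}$ the second fundamental form of $\Sigma$. Then
$\operatorname{div}_\Sigma\nu=-\partial_\nu\log a^\delta$, and the second variation in the direction $f\nu$ is
\[
 Q(f)=\int_\Sigma a^\delta\big(|\nabla_\Sigma f|^2+qf^2\big)\ge0,\qquad q=D^2(\log a^\delta)(\nu,\nu)-|\mathrm{II}|^2 .
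\]
A \emph{Jacobi field} is a solution of $\operatorname{div}_\Sigma(a^\delta\nabla_\Sigma w)=a^\delta qw$. For a Jacobi field $w$ and a
compactly supported Lipschitz function $\eta$ on $\Sigma$, integration by parts gives
\begin{equation}\label{eq:ground}
 Q(w\eta)=\int_\Sigma a^\delta w^2|\nabla_\Sigma\eta|^2 .
\end{equation}

\section{Instability analysis}\label{sec:inst}

\subsection{The reciprocal gradient as a Jacobi field}
Let $u$ be a minimizer, and put $\Sigma_t=\partial E_t\cap\Omega$ and $V_t=-\frac{\d}{\d t}|E_t|$. Then
$\int_IV_t\,\d t\le|\Omega|$. The function $u$ is approximately differentiable almost everywhere
\cite[Theorem 3.83]{AFP}. Let $\mathcal{D}$ be the set of such points at which $\nabla u\ne0$.

\begin{lemma}\label{lem:jacobi}
For a.e.\ $t$ there is a smooth Jacobi field $w_t\ge0$ on $\Sigma_t$ such that $\int_{\Sigma_t}w_t\le V_t$ and
$w_t=1/|\nabla u|$ on $\Sigma_t\cap\mathcal{D}$. Consequently, for any Borel set $U\subset\Omega$,
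\begin{equation}\label{eq:coarea}
 \int_{U\cap\{|\nabla u|\le\lambda\}}|\nabla u|\,\d x\le\int_I\Hs\big(\{x\in\Sigma_t\cap U:w_t(x)\ge1/\lambda\}\big)\,\d t .
\end{equation}
\end{lemma}
\begin{proof}
Take $t$ such that $V_t$ is finite and $E_t$ is minimizing, and take $\epsilon_k\downarrow0$ such that the $E_{t+\epsilon_k}$ are
minimizing. These sets increase to $E_t$. So, near any compact part of $\Sigma_t$, the surface $\Sigma_{t+\epsilon_k}$ is
eventually the normal graph of a function $\psi_k\ge0$, and $\psi_k\to0$ smoothly. Subtracting the two
Euler--Lagrange equations gives a linear elliptic equation for $\psi_k$, whose coefficients converge to those of the
Jacobi equation. The volume under the graph is at most $|E_t\setminus E_{t+\epsilon_k}|=(V_t+o(1))\epsilon_k$. By
the Harnack and Schauder estimates, a subsequence of $\psi_k/\epsilon_k$ converges locally smoothly to a Jacobi field
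$w_t\ge0$ with integral at most $V_t$.

Let $x\in\Sigma_t\cap\mathcal{D}$. Since $E_t$ has density $\frac12$ at $x$, the approximate limit of $u$ at $x$ is $t$.
Hence $(E_t-x)/\epsilon_k$ and $(E_{t+\epsilon_k}-x)/\epsilon_k$ converge locally in measure to $\{y:\nabla u(x)\cdot y>0\}$ and
$\{y:\nabla u(x)\cdot y>1\}$. The graph representation shows that they also converge to $\{\nu(x)\cdot y>0\}$ and
$\{\nu(x)\cdot y>w_t(x)\}$. Thus $w_t(x)=1/|\nabla u(x)|$. The coarea formula for
$|Du|(U\cap\mathcal{D}\cap\{|\nabla u|\le\lambda\})$ now gives \eqref{eq:coarea}.
\end{proof}

The first variation of $\int_\Sigma a\varphi_z$ in the direction $f\nu$ is
\[
 \Lambda_z(f)=\int_\Sigma a^\delta\,\partial_\nu\big(a\varphi_z/a^\delta\big)\,f .
\]
The next lemma shows that near each point of $\Sigma$, some node exerts a force of full strength.

\begin{lemma}\label{lem:pixel}
There is $\kappa\in(0,\frac12]$, depending only on $\Omega$, $a$ and $\varphi$, with the following property. Suppose that $h\le\kappa$ and
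$\max_z\delta|\xi_z|\le\kappa$. Let $\Sigma$ bound a local minimizer and let $w\ge0$ be a Jacobi field on it. Let $x\in\Sigma$
satisfy $w(x)>0$ and $\operatorname{dist}(x,\partial\Omega)\ge h/\kappa$. Then
\begin{itemize}
\item[\rm(i)] $\Hs(\Sigma\cap B_h(x))\ge h^{d-1}$, and $\Sigma\cap B_{4h}(x)$ lies within intrinsic distance $5h$ of $x$;
\item[\rm(ii)] $w(x)/2\le w\le2w(x)$ on $\Sigma\cap B_{4h}(x)$;
\item[\rm(iii)] some node $z\in B_{2h}(x)$ satisfies $|\Lambda_z(w)|\ge\kappa h^{d-2}w(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that there are counterexamples with $\kappa\to0$, and rescale by $y\mapsto x+hy$. The weights $a^\delta/a(x)$
converge to $1$ in $C^\infty_{\rm loc}(\mathbb{R}^d)$. Along a subsequence, the surfaces converge smoothly and with
multiplicity one to a hyperplane $\Pi\ni0$. By Harnack's inequality, $w/w(x)$ converges along a further subsequence to a nonnegative
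harmonic function on $\Pi$, which equals $1$ by Liouville's theorem. So (i) and (ii) eventually hold.

We may assume that the rescaled grid cubes containing $0$ converge. Some vertex $y_0$ of the limit cube is not in $\Pi$,
and $|y_0|\le\sqrt d<2$. For the corresponding nodes,
\[
 \frac{\Lambda_z(w)}{a(x)h^{d-2}w(x)}\to\int_\Pi\partial_\nu\varphi(y-y_0)\,\d\Hs(y).
\]
The integrand has one sign and is nonzero at $y=0$. So (iii) eventually holds as well, which is a contradiction.
\end{proof}

\subsection{Concavity in the noise}
As a minimum of affine functions, $m_t$ is concave in $(\xi_z)_z$. Since the noise has a density, $m_t$ is almost surely
differentiable at $(\xi_z)_z$ and has a second order expansion in each variable. Put
\[
 \chi_z=-\frac{\partial^2m_t}{\partial\xi_z^2}\ge0,\qquad X_t=\sum_z\tau(\xi_z)\chi_z,\qquad
 N_t=\sum_z\xi_z\frac{\partial m_t}{\partial\xi_z}.
\]
For any minimizer $E$ of $\mathcal{P}_t$, the gradient of $m_t$ is the slope of the affine function $\mathcal{P}_t(E)$. So
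$N_t$ is $\mathcal{P}_t(E)$ with the weight $a^\delta$ replaced by $\delta a\xi$. In particular, $|N_t|\le m_t\le C$.

\begin{lemma}\label{lem:response}
We have $\E X_t\le\E|N_t|$. Moreover, almost surely, for every minimizer of $\mathcal{P}_t$ and every compactly supported
Lipschitz function $f$ on its boundary $\Sigma$,
\begin{equation}\label{eq:response}
 \delta^2\Lambda_z(f)^2\le\chi_z\,Q(f)\qquad\text{for all nodes }z .
\end{equation}
\end{lemma}
\begin{proof}
Fix all variables except $y=\xi_z$, and write $\mu(y)=m_t$. The function $k(y)=\int_y^\infty x\varrho(x)\,\d x$ is nonnegative and
absolutely continuous, and it vanishes at both ends of the range of $\xi_z$. Since $-\mu'$ is nondecreasing,
\[
 -\int y\mu'\varrho\,\d y=\int k'\mu'\,\d y=\int k\,\d(-\mu')\ge\int\tau\,(-\mu'')\,\varrho\,\d y .
\]
Taking expectations and summing over $z$ gives $\E X_t\le-\E N_t$.

For smooth $f$, move $\Sigma$ by $sf\nu$ and replace $\xi_z$ by $\xi_z+s$. The moved set is a competitor, so
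\[
 \mu(\xi_z+s)\le\mu(\xi_z)+s\mu'(\xi_z)+\tfrac12s^2Q(f)+s^2\delta\Lambda_z(f)+o(s^2).
\]
Thus $Q(f)+2\delta\Lambda_z(f)+\chi_z\ge0$. Applying this to all multiples of $f$ gives \eqref{eq:response}.
The Lipschitz case follows by approximation.
\end{proof}

\subsection{Blow-up at a fixed noise level}
We now show that each of about $\log(1/h)$ length scales contributes to $X_t$, wherever $w_t$ is not very small.

\begin{theorem}\label{thm:fixed}
Let $d=2$ or $3$. Then
\[
 \E\,\mathcal{I}(1/h)\le\frac{C}{\delta^2\log(1/h)} .
\]
In particular, for every fixed $\delta\in(0,\kappa]$ and every $M$, we have $\E\mathcal{V}(M)\to0$ as $h\to0$.
\end{theorem}
\begin{proof}
The second claim follows from the first and Lemma \ref{lem:near}, since $\Omega'$ is arbitrary. We prove the first
in four steps.

\textbf{Step 1: bad nodes.} Tile $\mathbb{R}^d$ by closed cubes of side $h$, and regard touching cubes as adjacent.
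Call a cube \emph{clean} if its threefold enlargement avoids $\mathcal{B}$. These events have a finite range of dependence.
So the probability that at least half of $n$ given cubes are not clean is at most $2^n(C\Prob(\tau(\xi_z)<\theta))^{cn}$.
At most $h^{-d}C^n$ connected families of $n$ cubes meet $\Omega$. By \eqref{eq:tau}, we can fix $\theta$ and
$n_0=\lceil C\log(1/h)\rceil$ so that, with probability at least $1-h$, every such family with $n\ge n_0$ is at least half
clean. We work on this event. Its complement contributes at most $Ch$ to the expectation.

Let $\rho(x,y)$ be the infimum, over curves from $x$ to $y$, of the length spent outside $\mathcal{B}$. Then $\rho(x,\cdot)$ is
$1$-Lipschitz and locally constant in $\mathcal{B}$. A curve with $|x-y|\ge\sqrt h$ meets a connected family of at least
$c|x-y|/h\ge n_0$ cubes, and spends length at least $h$ in the enlargement of each. Hence, for some $c_0\in(0,1]$,
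\begin{equation}\label{eq:chem}
 c_0|x-y|\le\rho(x,y)\le|x-y|\qquad\text{for }x\in\Omega,\ |x-y|\ge\sqrt h .
\end{equation}

\textbf{Step 2: doubling.} Fix a minimizer $u$ and a level $t$ to which Lemmas \ref{lem:jacobi} and \ref{lem:response} apply.
The levels with $V_t>1/h$ have measure at most $h|\Omega|$ and contribute at most $Ch$ to \eqref{eq:coarea}. So assume
$V_t\le1/h$, and write $\Sigma=\Sigma_t$ and $w=w_t$. Put
\[
 S=\{x\in\Sigma\cap\Omega':w(x)\ge h\},\qquad W(x,L)=\int_{(\Sigma\cap B_L(x))\setminus\mathcal{B}}w^2 .
\]
Let $L_k=(4/c_0)^k\sqrt h$, and let $K$ be the largest index with $L_K\le h^{1/4}$. Then $K\ge c\log(1/h)$. We claim that
\begin{equation}\label{eq:poly}
 h^C\le W(x,L_0)\le W(x,L_K)\le h^{-C}\qquad\text{for }x\in S .
\end{equation}
Lemma \ref{lem:pixel}(i)--(ii) gives $w\le2h^{1-d}V_t$ on $\Sigma\cap B_{L_K}(x)$, and the upper bound follows.

For the lower bound, note that the component of $\Sigma$ through $x$ leaves $B_{L_0}(x)$. Otherwise it would bound a region $U\Subset\Omega$,
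and $E_t\triangle U$ would have smaller perimeter. So there is a connected family of $n_0$ cubes, all meeting $\Sigma$, one of
which contains $x$. One of these cubes is clean; let $y\in\Sigma$ lie in it. Points of adjacent cubes are less than $4h$ apart, so
Lemma \ref{lem:pixel}(ii) gives $w(y)\ge2^{-n_0}h$. Integrating $w^2$ over $\Sigma\cap B_h(y)$ proves \eqref{eq:poly}.

By \eqref{eq:poly}, there is a constant $D$ such that each $x\in S$ satisfies $W(x,L_{k+1})\le DW(x,L_k)$ for at least half of
the indices $0\le k<K$. Let $S_k$ be the set of $x\in S$ for which this inequality holds at the index $k$. Then
\begin{equation}\label{eq:half}
 \sum_{k<K}\Hs(S_k)\ge\tfrac12K\,\Hs(S).
\end{equation}

\textbf{Step 3: test functions.} Define the quadratic form $A(f)=\sum_{z\text{ good}}\Lambda_z(f)^2$. For $x\in S_k$ let
\[
 f_x=w\eta,\qquad\eta=\min\big\{1,\,(3-\rho(x,\cdot)/L_k)_+\big\}.
\]
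By \eqref{eq:chem}, $\eta$ equals $1$ on $B_{2L_k}(x)$ and has compact support in $B_{L_{k+1}}(x)$. Its gradient vanishes in $\mathcal{B}$,
so \eqref{eq:ground} gives
\[
 Q(f_x)\le CL_k^{-2}W(x,L_{k+1})\le CL_k^{-2}W(x,L_k).
\]
Choose a maximal $4h$-separated set $\{y_i\}$ in $(\Sigma\cap B_{L_k}(x)\cap\{w>0\})\setminus\mathcal{B}$. The nodes that
Lemma \ref{lem:pixel}(iii) assigns to the $y_i$ are distinct and good, and $\eta=1$ on the supports of their kernels.
By Lemma \ref{lem:pixel}(ii) and \eqref{eq:area},
\[
 A(f_x)\ge ch^{2d-4}\sum_iw(y_i)^2\ge ch^{d-3}W(x,L_k)>0.
\]
Thus $A(f_x)\ge\mu_kQ(f_x)$, where $\mu_k=ch^{d-3}L_k^2$.

\textbf{Step 4: summing over scales.} By \eqref{eq:area}, a maximal $3L_{k+1}$-separated subset of $S_k$ has
$r_k\ge c\Hs(S_k)L_k^{1-d}$ points. The supports of the corresponding $f_x$ are more than $4h$ apart, so these functions are
orthogonal for both $Q$ and $A$. Hence $A\ge\mu_kQ$ on their span, which has dimension $r_k$.

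Take the sum of these spans over $k$, and factor out the null space of $Q$. By \eqref{eq:response}, $A$ vanishes on this null
space, so each span keeps its dimension. Let $\alpha_i$ be the eigenvalues of $A$ relative to $Q$ on the quotient.
By the min-max principle, at least $r_k$ of them are at least $\mu_k$. Since the $\mu_k$ grow geometrically,
$\sum_{k:\mu_k\le\alpha}\mu_k\le2\alpha$ for all $\alpha\geq0$. By \eqref{eq:response}, the form $\Lambda_z^2$ has trace at most
$\chi_z/\delta^2$ relative to $Q$. Therefore
\[
 c\sum_k(L_k/h)^{3-d}\,\Hs(S_k)\le\sum_kr_k\mu_k\le2\sum_i\alpha_i\le\frac{2X_t}{\theta\delta^2}.
\]
As $d\le3$, this and \eqref{eq:half} give $\Hs(S)\le CX_t/(\delta^2\log(1/h))$. The right side does not depend on $u$.
We conclude by \eqref{eq:coarea} and $\E X_t\le\E|N_t|\le C$.
\end{proof}

\section{The threshold in two dimensions}\label{sec:2d}
In this section the exact data come from a conductivity.

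\begin{assumption}\label{ass:geo}
The domain $\Omega\subset\mathbb{R}^2$ is convex with piecewise smooth boundary. The functions
$\sigma^\dag,u^\dag\in C^\infty(\overline\Omega)$ satisfy \eqref{eq:pde}, and $a=\sigma^\dag|\nabla u^\dag|>0$ on $\overline\Omega$.
Each level set $\Gamma_t^\dag=\{x\in\overline\Omega:u^\dag(x)=t\}$, $t\in\overline I$, is a point or an arc. For $t\in I$ it is an arc that meets
$\partial\Omega$ exactly in its end points $p_t^\pm$.
\end{assumption}

This is the geometry produced by almost two-to-one boundary voltages \cite{NTT}. One example is the unit square with $g=x_2$, as in
\cite{JLL}, with a smooth $\sigma^\dag$ that is constant near the corners.

Let $v$ be the stream function, so that $\nabla v$ is a rotation of $\sigma^\dag\nabla u^\dag$ by a right angle and $|\nabla v|=a$.
Label the end points so that $v(p_t^-)<v(p_t^+)$. Since $v$ is strictly monotone on each level set, $(v,u^\dag)$ is injective on
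$\overline\Omega$, and it extends to a diffeomorphism of a neighborhood. The \emph{excess} of an oriented curve $\Gamma\subset\overline\Omega$ is
\[
 e(\Gamma)=\int_\Gamma(a\,\d s-\d v)=\int_\Gamma a(1-\cos\vartheta)\,\d s,
\]
where $\vartheta\in[0,\pi]$ is the angle between its tangent and $\nabla v$. We have
\begin{equation}\label{eq:angle}
 \int_\Gamma\vartheta^2\,\d s\le Ce(\Gamma),\qquad|\d u^\dag|\le C\vartheta\,\d s\quad\text{on }\Gamma.
\end{equation}

\begin{lemma}\label{lem:curve}
Let $t\in I$ and let $E$ minimize $\mathcal{P}_t$. Then $\partial E\cap\Omega=\Gamma\cap\Omega$, where $\Gamma$ is a shortest curve in
$\overline\Omega$ from $p_t^-$ to $p_t^+$ for the length $\int a^\delta\d s$. Moreover $m_t=\int_\Gamma a^\delta\d s$ and, almost surely,
$N_t=\delta\int_\Gamma a\xi\,\d s$.
\end{lemma}
\begin{proof}
Subtract the oriented arc $\{g>t\}$ from the boundary of $E$ in $\mathbb{R}^2$. The result is an integral current with
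weighted mass $\mathcal{P}_t(E)$, whose boundary consists of the points $p_t^\pm$. It splits, with additive mass, into a simple curve joining
them and closed curves \cite[4.2.25]{Federer}. Conversely, close up any curve joining $p_t^\pm$ by the arc $\{g>t\}$, and truncate the winding number
to $\{0,1\}$. This gives a set for which $\mathcal{P}_t$ is at most the weighted length of the curve. So for a minimizer there
are no closed curves, and the simple curve is shortest.
\end{proof}

By comparison with segments, each subarc of a shortest curve has length at most $C$ times its chord. The same holds for
$\Gamma_t^\dag$, which is shortest for the weight $a$. We call curves with this property \emph{chord-arc}.

\subsection{Error of the voltage}
We need to bound the integral of the noise along a curve that itself depends on the noise.

\begin{lemma}\label{lem:line}
Let $h\le\ell\le1$ and $\zeta=\sum_z\xi_z\omega_z$. Here the $\omega_z$ are deterministic, supported in $\overline{B_{2h}(z)}$, and satisfy
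$|D^j\omega_z|\le Ch^{-j}$ for $j\le2$. For each $t\in I$ there is a random variable $Y\ge1$, with each moment bounded
independently of $t,h,\ell,\delta$, such that every chord-arc curve $\Gamma\subset\overline\Omega$ starting at $p_t^-$ satisfies
\[
 \Big|\int_\Gamma\zeta\,\d v\Big|\le Y\sqrt{h/\ell}\;\beta^{3/4},\qquad\beta=1+\ell^2h^{-2}e(\Gamma).
\]
\end{lemma}
\begin{proof}
Work in the coordinates $(v,y)$, where $y=u^\dag$, and extend $\zeta$ by zero to the plane. Put
$\Xi(v,s,y)=\int_v^{v+s}\zeta(v',y)\,\d v'$. Tile the plane by cells $R$ of width $\ell$ and height $h$, and let
\[
 Z_R=(h\ell)^{-1/2}\sup\big\{|\Xi|+h|\partial_y\Xi|:\ (v,y)\in R,\ 0\le s\le\ell\big\}.
\]
On this parameter set, an increment of $\Xi$ or $h\partial_y\Xi$ is a linear combination of the $\xi_z$. The squares of its
coefficients sum to at most
\[
 Ch\ell\big(|\Delta v|/\ell+|\Delta s|/\ell+|\Delta y|^2/h^2\big).
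\]
Both processes vanish at $s=0$, so Dudley's inequality gives $\E e^{cZ_R^2}\le2$. The cells split into boundedly many classes,
within each of which the $Z_R$ are independent. By H\"older's inequality, $\E\exp(c\sum_{R\in\mathcal{C}}Z_R^2)\le2^{|\mathcal{C}|}$
for any finite family $\mathcal{C}$, with a smaller $c$. At most $C^n$ connected families of $n$ cells contain $p_t^-$. By a union bound,
the supremum $Y_0$ of $|\mathcal{C}|^{-1}\sum_{\mathcal{C}}Z_R^2$ over all such families has a uniform exponential tail.

Let $G=\ell^{-1}\Xi(v,\ell,y)$ and $F=-\ell^{-1}\int_0^\ell\Xi(v,s,y)\,\d s$. Then $\partial_vF=\zeta-G$, so
\[
 \zeta\,\d v=\d F-\partial_yF\,\d y+G\,\d v .
\]
Cut $\Gamma$ into at most $C/\ell$ consecutive arcs $\Gamma_i$ of length $\ell$, the last possibly shorter. Put
$n_i=1+h^{-1}\int_{\Gamma_i}|\d y|$, and let $Z_i$ be the largest $Z_R$ over the cells met by $\Gamma_i$. Then
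\[
 \Big|\int_{\Gamma_i}\zeta\,\d v\Big|\le C\sqrt{h\ell}\,n_iZ_i,\qquad\sum_in_i^2\le C\beta/\ell,
\]
where the second bound uses \eqref{eq:angle}. The cells met by $\Gamma$ form a connected family of size at most
$C\sum_in_i\le C\sqrt\beta/\ell$. Since $\Gamma$ is chord-arc, each cell is met by boundedly many $\Gamma_i$. Hence
$\sum_iZ_i^2\le CY_0\sqrt\beta/\ell$. The Cauchy--Schwarz inequality gives the claim with $Y=1+C\sqrt{Y_0}$.
\end{proof}

From now on, let
\[
 r=h\delta^{-2/3},\qquad\ell=\min\{r,1\},\qquad\bar e=\delta\sqrt{h/\ell}=\max\{\delta^{4/3},\delta h^{1/2}\}.
\]
Note that $h\le\ell$ and $\bar e\le h^2/\ell^2$.

\begin{proposition}\label{prop:voltage}
Let $Y$ be given by Lemma \ref{lem:line} for $\zeta=\xi$. Every shortest curve $\Gamma$ from $p_t^-$ to $p_t^+$ satisfies
$\beta\le(5Y)^4$ and $e(\Gamma)+|N_t|\le CY^4\bar e$. Consequently,
\[
 \E X_t\le C\bar e,\qquad\E[\mathcal{L}(u^\dag)-m]\le C\bar e,\qquad\E\sup_u\|u-u^\dag\|_{L^1(\Omega)}\le C\sqrt{\bar e}.
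\]
\end{proposition}
\begin{proof}
Since $e(\Gamma_t^\dag)=0$ and the two curves have the same end points,
\begin{equation}\label{eq:basic}
 0\le\int_{\Gamma_t^\dag}a^\delta\d s-m_t=\delta\int_{\Gamma^\dag_t}\xi\,\d v-N_t-e(\Gamma).
\end{equation}
Also $|N_t-\delta\int_\Gamma\xi\,\d v|\le e(\Gamma)/2$, because $|\delta\xi|\le\frac12$. Lemma \ref{lem:line} therefore gives
$e(\Gamma)\le4Y\bar e\beta^{3/4}$. Hence $\beta\le1+4Y\beta^{3/4}$, so $\beta\le(5Y)^4$, and the bounds on $e(\Gamma)$ and $N_t$ follow.
Lemma \ref{lem:response} then bounds $\E X_t$. Integrating \eqref{eq:basic} in $t$ bounds $\E[\mathcal{L}(u^\dag)-m]$.

By \eqref{eq:angle}, the closed curve $\Gamma-\Gamma_t^\dag$ lies in the strip $|y-t|\le C\sqrt{e(\Gamma)}$ of the $(v,y)$ plane.
For the curve associated with $E_t$, its winding number is $\pm(1_{E_t}-1_{\{u^\dag>t\}})$, and this vanishes outside the strip. So
$|E_t\triangle\{u^\dag>t\}|\le CY^2\sqrt{\bar e}$. Integration in $t$ gives the last bound.
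\end{proof}

\subsection{Noise above the threshold}
\begin{proposition}\label{prop:above}
Let $r\le1$. For all $\lambda\ge1$ and $\theta\in(0,1]$, with $C$ independent of both,
\[
 \E\,\mathcal{I}(\lambda)\le C\sqrt{\theta^{-1}r\log(2\lambda/r)}+C\min\{\lambda,h^{-2}\}\,\Prob(\tau(\xi_z)<\theta).
\]
\end{proposition}
\begin{proof}
The set $\mathcal{B}$ contributes at most $\min\{\lambda|\mathcal{B}|,C1_{\{\mathcal{B}\ne\emptyset\}}\}$ to $\mathcal{I}(\lambda)$, which gives the second term.
Apply \eqref{eq:coarea} with $U=\Omega'\setminus\mathcal{B}$. The points with $w_t>1/r$ contribute at most
$r\int_IV_t\,\d t\le Cr$. It remains to bound the length of
\[
 S=\{x\in(\Sigma_t\cap\Omega')\setminus\mathcal{B}:\ 1/\lambda\le w_t(x)\le1/r\}.
\]
By Lemma \ref{lem:curve}, the components of $\Sigma_t$ are arcs ending on $\partial\Omega$, of total length at most $C$. So only
boundedly many of them meet $\Omega'$. We can thus split $S$ into at most $J=C\log(2\lambda/r)$ sets $S_j$, each lying on one arc and such that
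$w_t$ varies on it by a factor of at most $2$. Let $s_j=\Hs(S_j)$.

Suppose that $s_j\ge60h$. Let $x\in S_j$ have at least a third of the length of $S_j$ on each side; such points form a set of length
$s_j/3$. Let $\eta=1$ within arc length $5h$ of $x$. On each side, let $\eta$ then decrease to $0$, with slope $4/s_j$ on $S_j$ and
slope $0$ off $S_j$. This is possible because $s_j/3-5h\ge s_j/4$. Set $\eta=0$ on the other arcs. By \eqref{eq:ground},
\[
 Q(w_t\eta)\le Cw_t(x)^2/s_j .
\]
The node $z$ of Lemma \ref{lem:pixel}(iii) is good, and $|\Lambda_z(w_t\eta)|=|\Lambda_z(w_t)|\ge\kappa w_t(x)$. So
\eqref{eq:response} gives $\chi_z\ge c\delta^2s_j$, and hence
\[
 \sum_{z\in B_{2h}(x)}\tau(\xi_z)\chi_z\ge c\theta\delta^2s_j .
\]
Integrate over these $x$, sum over $j$, and use \eqref{eq:area}. Including the sets with $s_j<60h$, we obtain
\[
 \Hs(S)^2\le J\sum_js_j^2\le\frac{CJhX_t}{\theta\delta^2}+CJ^2h^2 .
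\]
The right side does not depend on $u$. By Proposition \ref{prop:voltage}, $h\delta^{-2}\E X_t\le Ch\delta^{-2/3}=Cr$.
If $Jr\le1$, then $J^2h^2\le Jr$ and the claim follows. If $Jr>1$, it follows from $\mathcal{I}(\lambda)\le C$.
\end{proof}

\subsection{Noise below the threshold}
\begin{proposition}\label{prop:below}
If $h\to0$ and $\delta h^{-3/2}\to0$, then $\E\sup_u|\{|\sigma_u-\sigma^\dag|>\epsilon\}|\to0$ for every $\epsilon>0$.
\end{proposition}
\begin{proof}
Here $\ell=1$ and $\bar e\le h^2$. With probability tending to one, $\max_z|\xi_z|\le\log(1/h)$. We work on this event, on which
$a^\delta\to a$ in $C^1(\overline\Omega)$.

By Sard's theorem, for a.e.\ $t\in I$ the boundary is smooth near $p_t^\pm$, and $\Gamma_t^\dag$ meets it transversally.
Then $p_t^\pm$ is differentiable in $t$. Fix such a $t$. In Steps 1 and 2, limits as $h\to0$ hold in probability. They are uniform over the minimizers $u$ for which
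$E_t$ is minimizing and $V_t$ is finite. For each $u$ this excludes only a null set of levels.

\textbf{Step 1: the curve.} Let $\Gamma=\Gamma_t$ be the curve of Lemma \ref{lem:curve}. Since $a^\delta$ is uniformly Lipschitz, comparison with
segments shows that a subarc of length $s$ has chord at least $(1-Cs)s$. So the unit tangent has mean square oscillation at most
$Cs$ on that subarc. By Campanato's criterion, $\Gamma$ is uniformly $C^{1,1/2}$. As $e(\Gamma)\le CY^4h^2$, it follows that $\vartheta\to0$
uniformly, and hence $\Gamma\to\Gamma_t^\dag$ in $C^1$. By transversality, with probability tending to one, $\Gamma$ meets $\partial\Omega$
only at its ends and does so transversally.

For such a fixed realization, the same regularity bound gives $\Gamma_{t'}\to\Gamma$ in $C^1$ as $t'\to t$ through minimizing levels. So the nearby
curves are also geodesics that meet $\partial\Omega$ only at their ends. Extend the weight smoothly, and continue these geodesics slightly past
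their ends. The linear equation in the proof of Lemma \ref{lem:jacobi} is now an ordinary differential equation, so the
convergence of the difference quotients holds up to the ends. Since $\Gamma_{t'}$ passes through $p_{t'}^\pm$,
\begin{equation}\label{eq:bvp}
 (a^\delta w_t')'=a^\delta qw_t\quad\text{on }\Gamma,\qquad w_t(p_t^\pm)=\nu\cdot\partial_tp_t^\pm .
\end{equation}
The same applies to difference quotients taken from below. For $\delta=0$, problem \eqref{eq:bvp} is solved by
$w^\dag=1/|\nabla u^\dag|$. This solution is unique by \eqref{eq:ground}, since $w^\dag>0$ on the closed arc.

\textbf{Step 2: the Jacobi field.} In the plane,
\[
 a^\delta q=D^2a^\delta(\nu,\nu)-2(\partial_\nu a^\delta)^2/a^\delta .
\]
After the lengths are matched by a linear change of parameter, every term here converges uniformly to its noiseless counterpart,
except $\delta aD^2\xi(\nu,\nu)$. Consider the integral of this term over an initial subarc of $\Gamma$. Replace $\nu$ by
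$\nu^\dag=\nabla u^\dag/|\nabla u^\dag|$, and $a\,\d s$ by $\d v$. By \eqref{eq:angle}, the error is at most
\[
 C\delta h^{-2}\log(1/h)\sqrt{e(\Gamma)}\le CY^2\delta h^{-1}\log(1/h)\to0 .
\]
To the remaining integral apply Lemma \ref{lem:line} with $\omega_z=h^2D^2\varphi_z(\nu^\dag,\nu^\dag)$, and call the resulting
random variable $Y'$. That integral is at most
\[
 \delta h^{-2}Y'\sqrt h\,\beta^{3/4}\le CY'Y^3\,\delta h^{-3/2}\to0 .
\]
So the primitive $P(s)=\int_0^sa^\delta q$ converges uniformly to its noiseless counterpart. With $\pi=a^\delta w'-Pw$, the Jacobi equation becomes
\[
 w'=(\pi+Pw)/a^\delta,\qquad\pi'=-P(\pi+Pw)/a^\delta .
\]
The coefficients of this system converge uniformly, and so do its fundamental matrices. Hence, with probability tending to one,
\eqref{eq:bvp} is uniquely solvable, and $\sup_\Gamma\big|w_t|\nabla u^\dag|-1\big|\to0$.

\textbf{Step 3: from levels to points.} Fix $\eta\in(0,1)$. Call a level \emph{regular} if the conclusions of Step 1 hold,
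\eqref{eq:bvp} is uniquely solvable, $|(w_t|\nabla u^\dag|)^{-1}-1|\le\eta$ on $\Gamma_t$, and
$\Hs(\Sigma_t)\ge(1-\eta)\Hs(\Gamma_t^\dag)$. By Steps 1--2 and dominated convergence, the measure of the other levels in $I$ tends to zero in
mean, uniformly in $u$.

Let $t$ be regular and $x\in\Sigma_t$. By uniqueness in \eqref{eq:bvp}, the difference quotients converge to $w_t$ from both sides.
So $\Sigma_{t'}$ passes $x$ at distance $(w_t(x)+o(1))|t'-t|$ as $t'\to t$. It follows that $|u-t|=O(s)$ a.e.\ on $B_s(x)$.
By the coarea formula and \eqref{eq:area}, $|Du|(B_s(x))=O(s^2)$ as $s\to0$. The set of all points with this property
is not charged by $D^su$. Put
\[
 U=\big\{x\in\mathcal{D}:\ \big||\nabla u|/|\nabla u^\dag|-1\big|\le\eta\big\}.
\]
The coarea formula and Lemma \ref{lem:jacobi} now show that, for a.e.\ regular $t$, almost every point of $\Sigma_t$ lies in $U$ and
outside a fixed null set carrying $D^su$. Hence
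\[
 (1+\eta)\int_U|\nabla u^\dag|\ge\int_U|\nabla u|\ge\int_{\text{regular }t}\Hs(\Sigma_t)\,\d t\ge(1-\eta)\int_\Omega|\nabla u^\dag|-o(1),
\]
where $o(1)\to0$ in mean, uniformly in $u$. Thus $|\Omega\setminus U|\le C\eta+o(1)$. For all small $\eta$ we have
$|\sigma_u-\sigma^\dag|\le\epsilon$ on $U$, and the claim follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:noise} and \ref{ass:geo} hold, and let $h\to0$ with $\delta=\delta(h)$.
\begin{itemize}
\item[\rm(i)] At every noise level, $\E\sup_u\|u-u^\dag\|_{L^1(\Omega)}\le C\max\{\delta^{2/3},\delta^{1/2}h^{1/4}\}$.
\item[\rm(ii)] If $\delta h^{-3/2}\to0$, then $\E\sup_u|\{|\sigma_u-\sigma^\dag|>\epsilon\}|\to0$ for every $\epsilon>0$.
\item[\rm(iii)] If $\delta h^{-3/2}\to\infty$, then $\E\sup_u|\{\sigma_u\le M\}|\le\E\mathcal{V}(M)\to0$ for every $M>0$.
\end{itemize}
\end{theorem}
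\begin{proof}
Parts (i) and (ii) are Propositions \ref{prop:voltage} and \ref{prop:below}. In (iii) we have $r\to0$. Insert Proposition
\ref{prop:above} into Lemma \ref{lem:near}. Let $h\to0$, then $\theta\to0$ using \eqref{eq:tau}, then $\lambda\to\infty$, and finally
$\Omega'\uparrow\Omega$.
\end{proof}

\begin{remark}
The staircase is exponentially steep. Take Gaussian noise with $\delta^2\log(1/h)\le\kappa^2/6$ and $r\to0$. By \eqref{eq:gauss} and
Proposition \ref{prop:above} with $\theta=\frac12$, we have $\E\mathcal{I}(e^{s/r})\le C\sqrt s+o(1)$ for each $s>0$. On the other hand,
part {\rm(i)} gives $|Du|(\Omega')\ge c$ with probability tending to one. For $u\in H^1(\Omega)$,
\[
 \|\nabla u\|_{L^2(\Omega)}^2\ge\lambda\big(|Du|(\Omega')-\mathcal{I}(\lambda)\big).
\]
So, with probability at least $\frac12$, every minimizer has $H^1$ norm at least $\exp(c\delta^{2/3}/h)$, possibly infinite. By Sobolev embedding the same
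holds for its $W^{2,1}$ norm, on which the approximation bound of \cite{JLL} depends.
\end{remark}

\begin{remark}
Above the threshold, Proposition \ref{prop:voltage} shows that the mean excess loss of the true voltage is only $O(\delta^{4/3})$.
Part {\rm(iii)} says that removing this last excess ruins the conductivity. For orientation, $10^4$ samples in the unit square
correspond to $h=10^{-2}$ and $h^{3/2}=0.1\%$, whereas \cite{JLL} uses $1\%$ and $10\%$ noise. Our constants are not explicit, so this
comparison is only indicative.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have determined how the least gradient reconstruction responds to pointwise noise. The robustness of the voltage is a property of the
functional. That of the conductivity is not: in the plane it holds for $\delta\ll h^{3/2}$ and fails completely for $\delta\gg h^{3/2}$.
In the latter regime, a solver that recovers the conductivity from $a/|\nabla u|$ must stop short of minimizing the population loss.

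Several questions remain open. First, in three dimensions we prove blow-up only when $\delta^2\log(1/h)\to\infty$. A formal version of Step 2 in
Proposition \ref{prop:below} suggests the threshold $\delta\sim h$. Second, we have not treated the planar window $\delta\asymp h^{3/2}$, or
relative perturbations larger than $\kappa$. Third, our results concern the population loss. It would be useful to know how large
a network must be, and how long it must be trained on the sampled and smoothed loss, before the staircase appears.

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{Bangert} V. Bangert. The existence of gaps in minimal foliations. \emph{Aequationes Math.} 34, 1987.
\bibitem{CGGK} J. T. Cox, A. Gandolfi, P. S. Griffin, H. Kesten. Greedy lattice animals I: upper bounds. \emph{Ann. Appl. Probab.} 3, 1993.
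\bibitem{DEHP} B. Dembin, D. Elboim, D. Hadas, R. Peled. Minimal surfaces in random environment. arXiv:2401.06768.
\bibitem{DEP} B. Dembin, D. Elboim, R. Peled. Coalescence of geodesics and the BKS midpoint problem in planar first-passage percolation. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{DJLY} C. Duan, Y. Jiao, X. Lu, J. Z. Yang. Current density impedance imaging with PINNs. arXiv:2306.13881.
\bibitem{EKMS} W. E, K. Khanin, A. Mazel, Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. \emph{Ann. of Math.} 151, 2000.
\bibitem{Federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{FCS} D. Fischer-Colbrie, R. Schoen. The structure of complete stable minimal surfaces in 3-manifolds of non-negative scalar curvature. \emph{Comm. Pure Appl. Math.} 33, 1980.
\bibitem{Hyp} Hyperbolicity of one-sided minimizers for the noncompact Burgers equation with random kick forcing. Preprint, arXiv:2612.31322.
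\bibitem{JLL} B. Jin, X. Li, X. Lu. Imaging conductivity from current density magnitude using neural networks. arXiv:2204.02441.
\bibitem{KZ} K. Khanin, K. Zhang. Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton--Jacobi equations. arXiv:1201.3381.
\bibitem{KW} V. A. Kulkarny, B. S. White. Focusing of waves in turbulent inhomogeneous media. \emph{Phys. Fluids} 25, 1982.
\bibitem{LW} T. LaGatta, J. Wehr. Geodesics of random Riemannian metrics. arXiv:1206.4939.
\bibitem{Larkin} A. I. Larkin. Effect of inhomogeneities on the structure of the mixed state of superconductors. \emph{Sov. Phys. JETP} 31, 1970.
\bibitem{LM} R. Lopez, A. Moradifam. Stability of current density impedance imaging. arXiv:1905.12860.
\bibitem{Moll} J. S. Moll. The anisotropic total variation flow. \emph{Math. Ann.} 332, 2005.
\bibitem{MS} C. Montalto, P. Stefanov. Stability of coupled-physics inverse problems with internal measurements. arXiv:1306.1978.
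\bibitem{MO} A. Moradifam, G. Orozco-Fernandez. Quantitative stability of generalized $p$-area minimizing surfaces. arXiv:2605.24317.
\bibitem{NTT} A. Nachman, A. Tamasan, A. Timonov. Recovering the conductivity from a single measurement of interior data. \emph{Inverse Problems} 25, 035014, 2009.
\bibitem{Simon} L. Simon. \emph{Lectures on Geometric Measure Theory}. Australian National University, 1983.
\bibitem{Stein} C. Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\end{thebibliography}
\end{document}
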